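# The Price of Feasibility in Randomized Block Frank-Wolfe

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Frank-Wolfe (FW) method forgets its initial point after one iteration. Its randomized block version (RB-FW) does not, because step sizes that keep the iterates feasible can shrink the initial error only gradually. This paper determines how much that feasibility costs. An extrapolated RB-FW solver is developed that evaluates gradients outside the constraint set and still returns a feasible point. It converges at rate $\mathcal O(1/t)$ after two passes over the blocks, with no dependence on the initial error. Conversely, every solver that evaluates the objective only at feasible points needs a logarithmic number of additional passes in the worst case, whatever its step sizes and block selection rule. If evaluations are allowed in the constraint set dilated by a factor $\kappa$, this logarithm is divided by exactly $\kappa$. With $N$ blocks and accuracy equal to the sum of the block curvatures, the optimal number of linear oracle calls is $N\log N+\mathcal O(N)$ for feasible solvers and $\Theta(N)$ for unrestricted ones. The same separation holds for block gradient evaluations over a known constraint set. For structural support vector machines, the new solver removes the logarithmic factor from the known bounds on the number of decoding calls.

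## I. Introduction

The Frank-Wolfe (FW) algorithm [1], [2] minimizes a smooth convex function using only linear minimization over the constraint set. In structural support vector machines (SVMs) and electric vehicle (EV) charging, that set is a product of many blocks, and one linear subproblem per block makes an iteration expensive. Randomized block (RB-) FW therefore updates only $B$ of the $N$ blocks at a time [3], [4].

Zhang, Wang, Romero, and Giannakis [5] observed that the step sizes of [4] may exceed one, so that the iterates can reach points where the objective is undefined. They designed step sizes that preserve feasibility, and noted that the initial error appears in their bounds except when $B=N$. Line search reduces this dependence to a logarithmic number of passes over the blocks [3]. Cyclic and adaptive block orders, also with feasible iterates, are studied in [6]–[8].

The closest earlier result is due to Shalev-Shwartz and Zhang [9, Sec. 4]. For regularized loss minimization with i.i.d. data, they start dual coordinate ascent with one pass over rescaled partial solutions. This lowers the start-up cost from $N\log N$ to $N\log\log N$, and they name $N$ as the ideal. Related ideas appear in random-order online optimization [10] and in primal recovery for affinely constrained problems [11]. The lower bounds for linear oracles in [2], [12] and for coordinate methods in [13] do not separate feasible from infeasible evaluations.

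The present paper asks whether the start-up cost is a weakness of particular algorithms or a consequence of feasibility itself. Let $\alpha=B/N$, let $C$ bound the expected set curvature, and let $H$ bound the initial error. Suppose the objective may be evaluated in the constraint set dilated by $\kappa\in[1,\infty]$. The optimal number of passes needed to produce a feasible $\epsilon$-solution is shown to be, up to an additive universal constant,

$$
\frac1\kappa\Big[\log\frac{\min\{H,\,C/\alpha^2\}}{\epsilon}\Big]_+ +\Theta\Big(1+\frac{C}{\alpha\epsilon}\Big). \tag{1}
$$

The first term is the price of feasibility, and its coefficient is exact. The lower bound covers all randomized adaptive solvers. The upper bound comes from a new solver which, for $\kappa=\infty$, needs no problem constants.

Section II reviews RB-FW and fixes the oracle model. Section III develops the extrapolated solver, and Section IV proves the lower bounds. Section V combines them, Section VI treats two applications, and Section VII concludes. Proofs of lemmas and corollaries are in the Appendix.

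As for notation, $[n]:=\{1,\dots,n\}$, $[a]_+:=\max\{a,0\}$, and logarithms are natural. The all-one vector is $\mathbf 1$, and $\mathbf 1_{\mathcal A}$ is the indicator vector of a set $\mathcal A$. Vector inequalities hold entrywise.

## II. Preliminaries

Consider the problem

$$
\text{minimize}\ \ f(x)\qquad\text{subject to}\ \ x\in\mathcal X:=\mathcal X_1\times\cdots\times\mathcal X_N \tag{2}
$$

where $f$ is convex and differentiable on the whole space, and each $\mathcal X_n$ is convex and compact. One feasible point is given, and it is taken as the origin, so $0\in\mathcal X$. Let $x^*$ solve (2). Define the sub-optimality and the duality gap as

$$
h(x):=f(x)-f(x^*),\qquad g(x):=\max_{s\in\mathcal X}\langle\nabla f(x),x-s\rangle .
$$

Outside $\mathcal X$, the function $h$ may be negative.

Fix $B\in[N]$, and let $\alpha:=B/N$ and $M:=\lceil1/\alpha\rceil\le2/\alpha$. A *linear oracle call* minimizes a linear function over one $\mathcal X_n$. A *round* consists of at most $B$ parallel calls, and a *pass* of $N$ calls.

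> **Algorithm 1: RB-FW [3]–[5]**
>
> Start from $x^0\in\mathcal X$. For $t=0,1,\dots$:
> 1. Draw a uniformly random $\mathcal B_t\subseteq[N]$ of size $B$.
> 2. For $n\in\mathcal B_t$, compute $s^t_n\in\arg\min_{s\in\mathcal X_n}\langle\nabla_nf(x^t),s\rangle$.
> 3. Set $x_n^{t+1}=(1-\gamma_t)x_n^t+\gamma_ts_n^t$ for $n\in\mathcal B_t$, and keep the other blocks.

For $\mathcal B\subseteq[N]$, let $\mathcal D_{\mathcal B}$ consist of the vectors in $\mathcal X-\mathcal X$ that vanish outside the blocks in $\mathcal B$. Let $K_f^{\mathcal B}$ be the least constant such that

$$
f(x+\gamma d)\le f(x)+\gamma\langle\nabla f(x),d\rangle+\tfrac12\gamma^2K_f^{\mathcal B} \tag{3}
$$

for all $x$, all real $\gamma$, and all $d\in\mathcal D_{\mathcal B}$. Its average over the sets of size $B$ is denoted by $\bar K_f^B$.

The set curvature $C_f^{\mathcal B}$ of [4], [5] imposes (3) only for $x,x+d\in\mathcal X$ and $\gamma\in[0,1]$. Its average therefore satisfies $\bar C_f^B\le\bar K_f^B$, with equality for quadratic $f$. The usual estimate by a block Lipschitz constant times a squared diameter bounds both.

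**Lemma 1** ([5, Lemma 1 and Corollary 1]). *For predefined $\gamma_t\in[0,1]$, Algorithm 1 satisfies*

$$
\mathbb E\,h(x^{t+1})\le\mathbb E\,h(x^t)-\alpha\gamma_t\,\mathbb E\,g(x^t)+\gamma_t^2\bar C_f^B/2. \tag{4a}
$$

*If $\gamma_t=2/(\alpha t+2)$, then for $t\ge1$*

$$
\mathbb E\,h(x^t)\le\frac{4(1-\alpha)h(x^0)+2t\bar C_f^B}{(\alpha(t-1)+2)^2}. \tag{4b}
$$

For $C,H>0$, let $\mathcal F(C,H)$ be the class of instances of (2), in all dimensions and with any fixed tie-breaking in the linear oracles, such that $\bar K_f^B\le C$ and $h(0)\le H$. Put

$$
\tilde H:=\min\{H,\ C/\alpha^2\}.
$$

A *solver* is a randomized adaptive procedure that knows $N,B,C,H$, the target accuracy, and the block dimensions. It learns about $\mathcal X$ through linear oracle calls, in blocks and directions of its choice. It learns about $f$ through finitely many *queries* $x\mapsto(f(x),\nabla f(x))$, which are free of charge.

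A solver is **$\kappa$-feasible** if, almost surely on every instance in $\mathcal F(C,H)$, its output $\hat x$ lies in $\mathcal X$ and all its queries lie in $\kappa\mathcal X$. For $\kappa=\infty$ the queries are unrestricted. A $1$-feasible solver is simply called *feasible*. Examples are RB-FW with steps in $[0,1]$ and its line-search, cyclic, away-step, and fully corrective variants.

Let $t_\kappa(\epsilon)$ be the least integer $t$ such that some $\kappa$-feasible solver attains $\mathbb E\,h(\hat x)\le\epsilon$ on all of $\mathcal F(C,H)$ with at most $Bt$ linear oracle calls. The corresponding number of passes is $\alpha t_\kappa(\epsilon)$. The solvers constructed below work in rounds and use only one block gradient per call.

## III. Extrapolated RB-FW

In (4a), a step of $1/\alpha$ would cancel the initial error, but such a step is infeasible. The solver of this section obtains the effect of long steps in another way. Every block has one unit of weight to spend on oracle answers. When a fraction $\tau$ of all the weight has been spent, the partial solution is scaled by $1/\tau$, and the gradient is evaluated there. At the end, each block has spent exactly one unit and the scale factor is one.

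### A. Convergence from an arbitrary initial point

Cut a uniformly random permutation of $[N]$ into $M$ *groups* $\mathcal G_1,\dots,\mathcal G_M$ of prescribed sizes at most $B$. Let $K_m:=K_f^{\mathcal G_m}$ and $K:=\sum_mK_m$. Since $K_f^{\mathcal B}$ is monotone in $\mathcal B$,

$$
\mathbb E\,K\le M\bar K_f^B. \tag{5}
$$

For $a\in\mathbb R^M$, let $a\circ x$ be obtained by multiplying the blocks of $x$ in $\mathcal G_m$ by $a_m$. For $a\ge0$ and $d\in\mathcal X-\mathcal X$,

$$
f(x+a\circ d)\le f(x)+\langle\nabla f(x),a\circ d\rangle+\tfrac12(\mathbf 1^\top a)\sum_ma_mK_m. \tag{6}
$$

To see this, write $x+a\circ d$ as the average of the points $x+(\mathbf 1^\top a)\,\mathbf 1_{\{m\}}\circ d$ with weights $a_m/\mathbf 1^\top a$. Then apply convexity and (3).

Fix a grid $0\le\tau_0<\cdots<\tau_T=1$ with increments $\Delta_k:=\tau_k-\tau_{k-1}$. The state consists of a partial solution $z^k$ and the unspent weights $r^k\in[0,1]^M$. The *standard start* is $\tau_0=0$, $z^0=0$, $r^0=\mathbf 1$. More generally, $(z^0,r^0)$ may be random with finitely many values, provided that

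$$
\mathbf 1^\top r^0=M(1-\tau_0),\qquad\mathbb E\,r^0=(1-\tau_0)\mathbf 1,\qquad z_n^0\in(1-r_m^0)\mathcal X_n\ \ (n\in\mathcal G_m). \tag{7}
$$

The weights spent at step $k$ form a random vertex of a polytope $\mathcal W_k$, with conditional mean $\bar w^k$, where

$$
\mathcal W_k:=\{w:\ 0\le w\le r^{k-1},\ \mathbf 1^\top w=M\Delta_k\},\qquad\bar w^k:=\frac{\Delta_k\,r^{k-1}}{1-\tau_{k-1}}. \tag{8}
$$

> **Algorithm 2: Extrapolated RB-FW**
>
> For $k=1,\dots,T$:
> 1. Set $y^k=z^{k-1}/\tau_k$.
> 2. Draw a vertex $w^k$ of $\mathcal W_k$ whose mean, given the past, is $\bar w^k$.
> 3. For each $m$ with $w_m^k>0$, spend one round computing $s_n^k\in\arg\min_{s\in\mathcal X_n}\langle\nabla_nf(y^k),s\rangle$ for $n\in\mathcal G_m$. Set the other blocks of $s^k$ to zero.
> 4. Set $z^k=z^{k-1}+w^k\circ s^k$ and $r^k=r^{k-1}-w^k$.
>
> Return $z^T$.

Step 2 can be implemented as follows. Lay intervals of lengths $r_m^{k-1}$ around a circle, and intersect them with a uniformly placed arc of length $M\Delta_k$. The overlaps form a point of $\mathcal W_k$ with mean $\bar w^k$ and at most two entries strictly between their bounds. If there are two, shift weight between them until one reaches a bound, choosing the direction at random so as to preserve the mean. This last move is the pivotal step of [14].

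The analysis tracks the rescaled partial solution together with the rescaled unspent part of $x^*$. Conditionally on the groups, define

$$
P_k:=\tau_k\,\mathbb E\,h(z^k/\tau_k),\qquad u^k:=\frac{r^k\circ x^*}{1-\tau_k},\qquad U_k:=\mathbb E\,h(u^k).
$$

Here $P_0:=0$ if $\tau_0=0$, and $u^k,U_k$ are defined for $k<T$.

**Lemma 2.** *Under (7), Algorithm 2 is well defined, keeps $z^k\in\mathcal X$, and uses at most $T+M-1$ rounds. Moreover,*

$$
P_k\le P_{k-1}+\Delta_kU_{k-1}+\frac{MK\Delta_k^2}{2\tau_k},\qquad 1\le k\le T, \tag{9a}
$$

$$
U_k\le U_{k-1}+\frac{MK\Delta_k^2}{2(1-\tau_k)^2},\qquad 1\le k<T. \tag{9b}
$$

*Proof.* See Appendix A.

The grid affects the error through

$$
S:=\sum_{k=1}^{T-1}\frac{\Delta_k^2}{\tau_k(1-\tau_k)}+\Delta_T^2. \tag{10}
$$

A uniform grid gives $S$ of order $(\log T)/T$. The logarithm disappears if the increments are small at both ends, as in

$$
\boxed{\ \tau_k=\sin^2\frac{\pi k}{2T},\qquad k=0,\dots,T.\ } \tag{11}
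$$

**Lemma 3.** *The grid (11) satisfies $S\le\pi^2/T$.*

*Proof.* See Appendix B.

**Theorem 1** (Primal convergence). *Let $t\ge M$ and $T=t-M+1$. With the standard start and the grid (11), Algorithm 2 uses at most $t$ rounds and returns $z^T\in\mathcal X$ with*

$$
\mathbb E\,h(z^T)\le\frac{\pi^2M^2\bar K_f^B}{2(t-M+1)}. \tag{12}
$$

*Proof.* Condition on the groups. Let $\Psi_k:=P_k+(1-\tau_k)U_k$ for $k<T$, and $\Psi_T:=P_T$. For $k<T$, add $1-\tau_k$ times (9b) to (9a). Since $\Delta_k+1-\tau_k=1-\tau_{k-1}$,

$$
\Psi_k\le\Psi_{k-1}+\frac{MK\Delta_k^2}{2\tau_k(1-\tau_k)}.
$$

For $k=T$, inequality (9a) reads $\Psi_T\le\Psi_{T-1}+MK\Delta_T^2/2$. Hence, for every grid and every start obeying (7),

$$
\mathbb E\,h(z^T)\le\Psi_0+MKS/2. \tag{13}
$$

The standard start has $u^0=x^*$, so $\Psi_0=0$. Apply Lemma 3 and average over the groups using (5). ∎

The duality gap can be bounded in the same form.

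**Corollary 1** (Primal-dual convergence). *Let $t\ge2M$. Run Algorithm 2 as in Theorem 1, and then $t$ iterations of Algorithm 1 from $x^0=z^T$ with the constant step $2/(\alpha t)$. A uniformly random $\hat x$ among $x^0,\dots,x^{t-1}$ satisfies $\mathbb E\,g(\hat x)\le6M^2\bar K_f^B/t$.*

*Proof.* See Appendix C.

*Remark 1.* With $\tau_k=k/M$, Algorithm 2 visits each group once, in random order. It then resembles the first pass of [9] and has the same logarithmic loss. Comparing against the part of $x^*$ that has not yet been visited is familiar from random-order analyses such as [10]. The new ingredient is the fractional spending rule (8). It permits an arbitrary grid while keeping every group's total weight exactly one.

### B. Limited extrapolation

Algorithm 2 queries points of $\mathcal X/\tau_k$. To stay within $\kappa\mathcal X$, it can be started at $\tau_0\ge1/\kappa$. A suitable start is found by running RB-FW on a random fraction $\tau_0$ of the groups.

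**Theorem 2.** *For all $\kappa\in[1,\infty]$ and $\epsilon>0$,*

$$
\alpha t_\kappa(\epsilon)\le\frac1\kappa\Big[\log\frac{\tilde H}\epsilon\Big]_++40\Big(1+\frac C{\alpha\epsilon}\Big). \tag{14}
$$

*Proof.* For $\kappa=\infty$, Theorem 1 needs at most $M+2\pi^2C/(\alpha^2\epsilon)$ rounds. Now let $\kappa<\infty$, condition on the groups, and set

$$
L:=[\log(\tilde H/\epsilon)]_+,\qquad M_0:=\lceil M/\kappa\rceil,\qquad\tau_0:=M_0/M.
$$

A sampling estimate is needed first. With the standard start and the grid $k/M$, the vector $r^{M-j}$ is the indicator of a uniformly random set $\mathcal A\subseteq[M]$ of size $j$. Thus (9b) gives, for $j\in[M]$,

$$
\mathbb E\,h\Big(\frac Mj\mathbf 1_{\mathcal A}\circ x^*\Big)\le\frac{MK}2\sum_{i\ge j}\frac1{i^2}\le\frac{MK}j. \tag{15}
$$

*Stage 1.* Draw a uniformly random $\mathcal A\subseteq[M]$ of size $M_0$. Let $K_{\mathcal A}:=\sum_{m\in\mathcal A}K_m$, whose mean is $\tau_0K$. Consider minimizing $\tilde f(z):=f(z/\tau_0)$ over $\mathbf 1_{\mathcal A}\circ\mathcal X$, treating each group in $\mathcal A$ as one block. The point $\bar z:=\mathbf 1_{\mathcal A}\circ x^*$ is feasible for this problem, so its duality gap at $z$ is at least $\tilde f(z)-\tilde f(\bar z)$.

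If $H\le C/\alpha^2$, start from $0$ and put $H_0:=H$. Otherwise, start from the result of one full FW iteration on $\tilde f$ with unit step, and put $H_0:=MK/2$. By (4a) and (6), that iteration leaves $\tilde f-\tilde f(\bar z)$ at most $M_0K_{\mathcal A}/(2\tau_0^2)$, whose mean is $H_0$.

Next run $t_1:=\lceil M_0(L+\log4)\rceil$ iterations of single-group RB-FW with unit steps. By (4a), the expected excess $e_t$ of $\tilde f$ over $\tilde f(\bar z)$, given $\mathcal A$, obeys

$$
e_{t+1}\le\Big(1-\frac1{M_0}\Big)e_t+\frac{K_{\mathcal A}}{2M_0\tau_0^2}.
$$

Therefore $e_{t_1}\le\zeta e_0+K_{\mathcal A}/(2\tau_0^2)$, where $\zeta:=(1-1/M_0)^{t_1}\le\epsilon/(4\tilde H)$. In the first case $e_0=h(0)-h(\bar z/\tau_0)$, and in the second $\mathbb E\,e_0\le H_0$. By (15), $\mathbb E\,h(\bar z/\tau_0)\le K/\tau_0$. In both cases the last iterate $z^0$ satisfies

$$
\tau_0\,\mathbb E\,h(z^0/\tau_0)\le\zeta H_0+\tfrac32K. \tag{16}
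$$

*Stage 2.* If $\tau_0=1$, skip this stage. Otherwise run Algorithm 2 from $z^0$ and $r^0=\mathbf 1-\mathbf 1_{\mathcal A}$, which satisfy (7). Use the grid consisting of $\tau_0$ and those points of (11), with $T=M$, that exceed $\tau_0$. This only removes terms from (10) and shortens one increment, so $S\le\pi^2/M$. By (15), $(1-\tau_0)U_0\le K$. Then (13) and (16) bound the expected error by $\zeta H_0+(5+\pi^2)K/2$.

Now average over the groups. Since $\mathbb E\,H_0\le2\tilde H$, the point $x^0\in\mathcal X$ obtained so far satisfies $\mathbb E\,h(x^0)\le\epsilon/2+8MC$, whether or not Stage 2 was run.

*Stage 3.* Run $t_3:=\lceil36C/(\alpha^2\epsilon)\rceil$ iterations of Algorithm 1 with $\gamma_t=2/(\alpha t+2)$. The denominator in (4b) is at least $\max\{4,\ 4\alpha t_3,\ \alpha^2t_3^2\}$. The final expected error is thus at most

$$
\frac\epsilon2+\frac{8MC}{\alpha t_3}+\frac{2C}{\alpha^2t_3}\le\epsilon.
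$$

All queries lie in $\mathcal X/\tau_0\subseteq\kappa\mathcal X$, and the number of rounds is at most $3M+t_1+t_3$. Because $M_0\le\min\{M,\ 1/(\alpha\kappa)+2\}$ and $L\le C/(\alpha^2\epsilon)$, this is at most

$$
\frac L{\alpha\kappa}+5M+2+\frac{38C}{\alpha^2\epsilon}.
$$

Multiplying by $\alpha$ gives (14). ∎

## IV. Lower Bounds for Feasible Solvers

For RB-FW, one might attribute the logarithm to blocks that independent sampling fails to visit. This section shows that no block order avoids it. The hard objective is a smoothed maximum of *levels* of decreasing height. A level stays invisible until enough blocks have been updated for the preceding one, and those updates are of no use for later levels.

Chains with hidden random directions go back to [15], [16], and the smoothing is that of [17]. The last level uses the sparsity argument of [2], [12]. The heights below are chosen to keep the curvature bounded while making the logarithm's coefficient exact.

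### A. A chain of levels

Let $\delta:=3\epsilon$ and $\Lambda:=\log(\tilde H/\epsilon)-10$, and assume in this subsection that $\Lambda>0$. Let $J$ be the largest integer such that

$$
A:=\delta\binom{J+3}4\le\frac{\tilde H}{96}.
$$

Then $J\ge2$. Define

$$
\delta_j:=\frac A{\binom{j+3}4},\qquad\beta_j:=\frac{\delta_j}{(j+2)(j+3)},\qquad\theta_j:=1-\frac{\delta_{j+1}+\beta_j}{\delta_j}. \tag{17}
$$

Thus $\delta_1=A$, $\delta_J=\delta$, and $\theta_j=\frac4{j+4}-\frac1{(j+2)(j+3)}>0$. Maximality of $J$ gives $(J+4)^4>\tilde H/(12\epsilon)$. Consequently,

$$
\frac{\delta_j^2}{\beta_j}=\frac{24A}{j(j+1)},\qquad\sum_{j<J}\theta_j\ge4\log\frac{J+4}5-\frac13\ge\Lambda+\frac12. \tag{18}
$$

For $\ell\in\mathbb R^J$, let

$$
\Phi(\ell):=\max_{\mu\ge0,\ \mathbf 1^\top\mu=1}\ \sum_{j=1}^J\Big(\mu_j\ell_j-\frac{\beta_j}2\mu_j^2\Big). \tag{19}
$$

Define $\Phi_j$ in the same way, with the added constraints $\mu_i=0$ for $i>j$.

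**Lemma 4.** *Let $\mu$ be the unique maximizer in (19).*

*(i) $\Phi$ is convex, nondecreasing in each entry, and differentiable with $\nabla\Phi(\ell)=\mu$. For all $e\in\mathbb R^J$,*

$$
\Phi(\ell+e)\le\Phi(\ell)+\mu^\top e+\sum_j\frac{e_j^2}{2\beta_j}. \tag{20}
$$

*(ii) $\ell_J-\beta_J/2\le\Phi(\ell)\le\max_j\ell_j$.*

*(iii) If $\mu_i>0$, then $\ell_i>\ell_j-\beta_j$ for every $j$. If $\mu_i=0$ for all $i>j$, then $\Phi$ and $\Phi_j$ have the same value and gradient at $\ell$.*

*Proof.* See Appendix D.

Both hard families have the form $f(x)=\Phi(\ell_1(x),\dots,\ell_J(x))$ with convex differentiable levels $\ell_j$. In both, $\ell_j(0)=\delta_j$, the last level is nonnegative on $\mathcal X$, and all levels vanish at a common point of $\mathcal X$.

Lemma 4 then shows that $f$ is convex, that $-\beta_J/2\le f(x^*)\le0$, and that $h(0)\le2A\le H$. Since $\beta_J\le\delta/20$,

$$
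\ell_J(\hat x)\ge\delta/2\quad\Longrightarrow\quad h(\hat x)\ge1.4\,\epsilon. \tag{21}
$$

It therefore suffices to establish the left side of (21) with probability at least $0.9$ on a random instance. The expected error then exceeds $\epsilon$ on some fixed instance.

### B. Linear oracle calls

A solver can be sure that a point is feasible only if the point is a convex combination of known ones. The next lemma is the block version of an observation in [18].

**Lemma 5.** *Consider an instance in $\mathcal F(C,H)$ with $\mathcal X_n=\operatorname{conv}\mathcal V_n$, where $\mathcal V_n\ni0$ is finite and ordered, and the linear oracle returns the first minimizer in $\mathcal V_n$. Let $\mathcal S_n$ consist of $0$ and the answers received so far from block $n$. Almost surely, each query of a $\kappa$-feasible solver with $\kappa<\infty$ lies in $\kappa\prod_n\operatorname{conv}\mathcal S_n$. For every $\kappa$, the output lies almost surely in $\prod_n\operatorname{conv}\mathcal S_n$.*

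*Proof.* See Appendix E.

**Theorem 3.** *Let $\kappa\in[1,\infty]$ and $0<\epsilon\le H/3$. If a $\kappa$-feasible solver makes at most $Q$ linear oracle calls and attains $\mathbb E\,h(\hat x)\le\epsilon$ on $\mathcal F(C,H)$, then*

$$
\frac QN\ge\frac1\kappa\Big[\log\frac{\tilde H}\epsilon-10\Big]_++\frac1{100}\Big(1+\frac C{\alpha\epsilon}\Big). \tag{22}
$$

*Proof.* Let $q:=\max\{1,\lfloor C/(8\alpha\delta)\rfloor\}$. Then $q/2\ge\max\{1/2,\ C/(96\alpha\epsilon)\}$, which exceeds the last term of (22). Assume first that $\Lambda>0$ and $\kappa<\infty$. By (18), it suffices to derive a contradiction from

$$
Q\le\frac N\kappa\sum_{j<J}\theta_j+\frac{Nq}2. \tag{23}
$$

*The instance.* Let $p:=10J(Q+1)$. At each level $j<J$, block $n$ has coordinates $x_n(j,a)$ for $a\in[p]$. At level $J$, it has coordinates $x_n(J,a,i)$ for $a\in[p]$ and $i\in[q]$. Let $\mathcal V_n$ consist of the zero-one vectors with at most one nonzero entry per level. Take $\mathcal X_n$ and its oracle as in Lemma 5.

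Draw independent uniform *keys* $a_1,\dots,a_J\in[p]$. Set

$$
v_j(x):=\frac1N\sum_nx_n(j,a_j),\qquad\ell_j(x):=\delta_j\big(1-v_j(x)\big)\qquad(j<J),
$$

$$
\ell_J(x):=\frac\delta{Nq}\sum_{n=1}^N\sum_{i=1}^q\rho\big(1-q\,x_n(J,a_J,i)\big).
$$

If $q=1$, take $\rho(z)=z$. If $q\ge2$, take $\rho(z)=0$ for $z\le0$, $\rho(z)=z^2$ on $[0,1]$, and $\rho(z)=2z-1$ for $z\ge1$. All levels vanish at the feasible point with $x_n(j,a_j)=1$, $x_n(J,a_J,i)=1/q$, and all other entries zero. The other properties listed before (21) are immediate.

*Curvature.* Let $|\mathcal B|=B$, $d\in\mathcal D_{\mathcal B}$, and $e_j:=\ell_j(x+\gamma d)-\ell_j(x)$. For $j<J$, the level is affine and $|e_j|\le\alpha\delta_j|\gamma|$. At level $J$, each $d_n$ is a difference of two nonnegative vectors with sums at most one. The derivative $\rho'$ takes values in $[0,2]$ and is $2$-Lipschitz. Hence

$$
|e_J|\le2\alpha\delta|\gamma|,\qquad e_J-\gamma\langle\nabla\ell_J(x),d\rangle\le C\gamma^2/4.
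$$

For the second inequality, the left side vanishes if $q=1$, and is at most $2\alpha q\delta\gamma^2$ if $q\ge2$. By (18) and (20),

$$
K_f^{\mathcal B}\le\frac C2+\alpha^2\Big(24A+\frac{96A}{J(J+1)}\Big)\le\frac C2+40\alpha^2A\le C.
$$

Every realization thus belongs to $\mathcal F(C,H)$.

*Hidden keys.* Say that a call *hits* level $j$ if its answer has a nonzero entry at level $j$ with $a=a_j$. For $j<J$, let $\nu_j$ be the index of the call at which the number of hits of level $j$ first exceeds $N\theta_j/\kappa$. Put $\nu_j=\infty$ if there is no such call, and $\nu_0:=0$.

By Lemma 5, any query $x$ made before call $\nu_j$ has $x\ge0$ and $v_j(x)\le\theta_j$. So, for every $i>j$,

$$
\ell_j(x)-\beta_j\ge\delta_{j+1}\ge\ell_i(x).
$$

By Lemma 4(iii), the answer to this query is unchanged if $\Phi$ is replaced by $\Phi_j$. Up to and including call $\nu_j$, the run therefore coincides with a run determined by the solver's random seed and $a_1,\dots,a_j$.

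The first $Q$ linear oracle answers of that run involve at most $Q$ values of $a$ at level $j+1$, and they are independent of $a_{j+1}$. By a union bound, the following event has probability at least $1-JQ/p\ge0.9$: for every $1\le j<J$, no call with index at most $\nu_j$ hits level $j+1$.

*Counting.* On this event, suppose that level $J$ is hit more than $Nq/2$ times. Then $\nu_{J-1}$ is finite, and by backward induction so is every $\nu_j$. Moreover, $\nu_j-\nu_{j-1}>N\theta_j/\kappa$ for $j<J$, and $Q-\nu_{J-1}>Nq/2$. Summing these inequalities contradicts (23).

Level $J$ is therefore hit at most $Nq/2$ times. By Lemma 5, at least half of the $Nq$ entries $\hat x_n(J,a_J,i)$ vanish. The other terms of $\ell_J(\hat x)$ are nonnegative, so $\ell_J(\hat x)\ge\delta/2$. Now (21) contradicts the assumed accuracy.

*Remaining cases.* If $\Lambda\le0$ or $\kappa=\infty$, keep only the last level and let $f$ equal it. Then $h(0)=\delta\le H$, $K_f^{\mathcal B}\le C/2$, and $f(x^*)=0$. If $Q\le Nq/2$, Lemma 5 gives $h(\hat x)\ge\delta/2>\epsilon$ almost surely. ∎

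### C. Block gradient evaluations

The logarithm does not depend on the constraint set being unknown. Suppose instead that $\mathcal X$ is given, so that projections and linear minimizations are free. The objective is now accessed only through *block queries* $(x,n)\mapsto(f(x),\nabla_nf(x))$. This model includes projected and accelerated coordinate descent.

**Theorem 4.** *Let $\kappa<\infty$ and $\Lambda=\log(\tilde H/\epsilon)-10>0$. There is a product of Euclidean balls $\mathcal X$ with the following property. Every randomized method that makes at most $N\Lambda/\kappa$ block queries, all in $\kappa\mathcal X$, and returns $\hat x\in\mathcal X$ has $\mathbb E\,h(\hat x)>\epsilon$ on some instance in $\mathcal F(C,H)$ with constraint set $\mathcal X$.*

*Proof.* Let $Q:=\lfloor N\Lambda/\kappa\rfloor$ and $\eta:=1/(4J)$, and take an integer $p\ge10NJ\kappa^2(Q+1)/\eta^2$. Block $n$ consists of vectors $x_{n1},\dots,x_{nJ}$, each constrained to the unit ball of $\mathbb R^p$. Draw independent uniform unit vectors $\xi_{nj}$. For all $j\le J$, set

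$$
v_j(x):=\frac1N\sum_n\langle\xi_{nj},x_{nj}\rangle,\qquad\ell_j(x):=\delta_j\big(1-v_j(x)\big).
$$

The properties listed before (21) hold. A move by $\gamma d$ with $d\in\mathcal D_{\mathcal B}$ changes level $j$ by at most $2\alpha\delta_j|\gamma|$. So (18) and (20) give $K_f^{\mathcal B}\le96\alpha^2A\le C$.

The $j$th part of $\nabla_nf(x)$ is $-\mu_j\delta_j\xi_{nj}/N$. Say that a query to block $n$ *exposes* $(n,j)$ if $\mu_j>0$ at that query.

Fix $(n,j)$, and condition on the seed and on all the other random vectors. Until $(n,j)$ is exposed, the run depends on $\xi_{nj}$ only through the inner products $\langle\xi_{nj},x_{nj}\rangle$. These also determine whether a query exposes it.

Consider the vectors $x_{nj}$ of all queries up to and including the first exposing one, together with $\hat x_{nj}$ if there is none. Orthonormalize them in order, padding to $Q+1$ vectors. Each is determined by the earlier inner products. By rotational invariance, their inner products with $\xi_{nj}$ are distributed as the first $Q+1$ coordinates of a uniform unit vector. The squared projection of $\xi_{nj}$ on their span thus has mean $(Q+1)/p$. Since $\|x_{nj}\|\le\kappa$, Markov's inequality and a union bound show that, with probability at least $0.9$,

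$$
|\langle\xi_{nj},x_{nj}\rangle|\le\eta \tag{24}
$$

at every query and at the output, for all pairs $(n,j)$ not exposed earlier.

Assume (24). Let $\nu_j$ be the index of the first query with $\mu_i>0$ for some $i\ge j$, and suppose that $\nu_J\le Q$. For $j<J$, let $x$ be query number $\nu_{j+1}$. No pair at a level $i>j$ was exposed earlier, so $\ell_i(x)\le(1+\eta)\delta_{j+1}$ for all such $i$. One of these levels has $\mu_i>0$, and Lemma 4(iii) gives $v_j(x)>\theta_j-\eta$.

On the other hand, at most $\nu_{j+1}-\nu_j$ pairs at level $j$ were exposed earlier. Hence $v_j(x)\le\eta+\kappa(\nu_{j+1}-\nu_j)/N$. Summing over $j<J$ and using (18),

$$
\nu_J>\frac N\kappa\Big(\sum_{j<J}\theta_j-2J\eta\Big)\ge\frac{N\Lambda}\kappa\ge Q,
$$

which is a contradiction. So no pair at level $J$ is ever exposed. Then (24) gives $\ell_J(\hat x)\ge(1-\eta)\delta$, and (21) applies. ∎

## V. The Price of Feasibility

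Theorems 2 and 3 together establish (1) for every $B$, every $\kappa$, and every $\epsilon\le H/3$. The separation is clearest at accuracy $C/\alpha$. For $B=1$, this is the assumed bound on the sum of the block curvatures.

**Corollary 2.** *Let $\alpha\le1/3$ and $H\ge C/\alpha^2$.*

*(i) Uniformly in $\kappa\in[1,\infty]$,*

$$
\alpha\,t_\kappa(C/\alpha)=\frac1\kappa\log\frac1\alpha+\mathcal O(1).
$$

*The same formula gives the optimal worst-case number of block queries, divided by $N$, when $\mathcal X$ is known.*

*(ii) Let $B=1$ and allow $2N$ linear oracle calls. Algorithm 2 has expected error at most $\pi^2NC/2$. Every feasible solver has expected error above $e^{-12}N^2C$ on some instance.*

*Proof.* See Appendix F.

As $\alpha\to0$, a bounded number of passes therefore suffices if and only if $\kappa=\Omega(\log(1/\alpha))$. With a fixed budget of two passes and $B=1$, feasibility costs a factor of order $N$ in accuracy.

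*Remark 2.* By (4a), Algorithm 1 with unit steps has expected error at most $e^{-\alpha t}H+C/(2\alpha)$. Switching afterwards to the steps $2/(\alpha t+2)$ of [5], as in Stage 3, attains (14) with $\kappa=1$ whenever $H\le C/\alpha^2$. So RB-FW is optimal among feasible solvers, up to the constant in the second term of (1). This upper bound uses only $\bar C_f^B\le C$. The conclusion thus extends to objectives defined only on $\mathcal X$. For $\alpha=1$, the second term of (1) absorbs the logarithm, which agrees with the absence of $h(x^0)$ from the classical FW bounds.

*Remark 3.* The logarithmic lower bounds require nonquadratic objectives. If $f$ is quadratic, then

$$
\nabla f(y^k)=\nabla f(0)+\frac{\nabla f(z^{k-1})-\nabla f(0)}{\tau_k}, \tag{25}
$$

so Algorithm 2 can be run with feasible queries alone. This is the situation in both applications below.

## VI. Applications

### A. Coordination of EV charging

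In the charging problem of [5], vehicle $n$ selects a profile $p_n$ from a polytope of Euclidean diameter $d_n$. The cost is $\|D+\sum_np_n\|^2$ for a base load $D$, so $K_f^{\{n\}}=2d_n^2$. Take the initial schedule as the origin. The aggregator then broadcasts the prices (25), and the selected vehicles respond as they do in RB-FW.

By Theorem 1 with $B=1$ and $T=N$, fewer than $2N$ vehicle responses yield a feasible schedule with expected excess cost at most

$$
\pi^2\sum_{n=1}^Nd_n^2 .
$$

For bounded $d_n$, this is $\mathcal O(N)$ from any initial schedule. After as many responses, the bound (4b) still contains about a quarter of the initial excess cost, which can be of order $N^2$.

### B. Structural SVMs

The dual of a structural SVM with $N$ examples and regularization parameter $\lambda$ is a quadratic program over $N$ simplices. A linear oracle call is one loss-augmented decoding, and $g$ equals the Lagrange duality gap [3]. If all feature differences have norm at most $R$, then $\bar K_f^1\le4R^2/(\lambda N^2)$. Place the origin at the vertex given by the true labels. Algorithm 2 then decodes with the current weight vector divided by $\tau_k$.

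By Corollary 1, an expected duality gap of $\epsilon$ is reached with at most

$$
2\max\Big\{2N,\ \Big\lceil\frac{24R^2}{\lambda\epsilon}\Big\rceil\Big\}
$$

decodings. The bound of [3] has an additional term of order $N\log(\lambda NL_{\max}/R^2)$, where $L_{\max}$ is the largest loss. The present bound has the form named as ideal in [9], and it requires no distributional assumption on the data.

## VII. Concluding Summary

Evaluating the objective only at feasible points costs block solvers a logarithmic number of passes in the worst case, and no choice of step sizes or block order avoids this cost. Allowing a dilation by $\kappa$ divides it by $\kappa$. Unrestricted extrapolation removes it, while the output remains feasible. The lower bounds use block dimensions that grow with the problem parameters, and they concern convex objectives only. The universal constants have not been optimized, and the numerical performance of Algorithm 2 remains to be tested.

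## Appendix

### A. Proof of Lemma 2

By induction, $\mathbf 1^\top r^k=M(1-\tau_k)$ and $z_n^k\in(1-r_m^k)\mathcal X_n\subseteq\mathcal X_n$ for $n\in\mathcal G_m$. Since $\Delta_k\le1-\tau_{k-1}$, the point $\bar w^k$ belongs to $\mathcal W_k$. It is therefore an average of vertices, and step 2 is well defined.

A vertex of $\mathcal W_k$ has at most one entry with $0<w_m<r_m^{k-1}$. There is no such entry when $k=T$, because $w^T=r^{T-1}$. Every other selected group has its weight exhausted, which happens at most once per group. This gives at most $T-1+M$ rounds.

Let $\mathbb E_k$ denote expectation given the past before step $k$. By (8), $r^k/(1-\tau_k)$ is a martingale for $k<T$, and by (7) its mean is $\mathbf 1$. Hence $\mathbb E\,w^k=\Delta_k\mathbf 1$. Setting $\sigma_k:=(\mathbf 1^\top w^k)\sum_mw_m^kK_m$, one obtains

$$
\mathbb E\,\sigma_k=MK\Delta_k^2,\qquad\mathbb E_k[w^k\circ x^*]=\Delta_ku^{k-1}. \tag{26}
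$$

To prove (9a), note that $z^k/\tau_k=y^k+w^k\circ s^k/\tau_k$. By (6) and the optimality of the oracle answers,

$$
h(z^k/\tau_k)\le h(y^k)+\frac{\langle\nabla f(y^k),w^k\circ x^*\rangle}{\tau_k}+\frac{\sigma_k}{2\tau_k^2}.
$$

The point $y^k$ is determined by the past. Taking $\mathbb E_k$, and using (26) and the gradient inequality for convex functions,

$$
\mathbb E_k\,h(z^k/\tau_k)\le h\Big(\frac{z^{k-1}+\Delta_ku^{k-1}}{\tau_k}\Big)+\frac{\mathbb E_k\sigma_k}{2\tau_k^2}.
$$

The argument on the right is the convex combination of $z^{k-1}/\tau_{k-1}$ and $u^{k-1}$ with weights $\tau_{k-1}/\tau_k$ and $\Delta_k/\tau_k$. If $\tau_{k-1}=0$, then (7) forces $z^{k-1}=0$ and the argument is $u^{k-1}$. Apply convexity, multiply by $\tau_k$, and take expectations to obtain (9a).

To prove (9b), let $\tilde u:=r^{k-1}\circ x^*/(1-\tau_k)$, which is determined by the past. Then $u^k=\tilde u-w^k\circ x^*/(1-\tau_k)$ and $\mathbb E_ku^k=u^{k-1}$. Applying (6) with $d=-x^*$ gives

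$$
\mathbb E_k\,h(u^k)\le h(\tilde u)+\langle\nabla f(\tilde u),u^{k-1}-\tilde u\rangle+\frac{\mathbb E_k\sigma_k}{2(1-\tau_k)^2}.
$$

By convexity, the first two terms sum to at most $h(u^{k-1})$. Taking expectations gives (9b). ∎

### B. Proof of Lemma 3

Let $\phi:=\pi/(2T)$. Then $\Delta_k=\sin\phi\,\sin((2k-1)\phi)$ and $\tau_k(1-\tau_k)=\frac14\sin^2(2k\phi)$. For $k<T$,

$$
\frac{\Delta_k^2}{\tau_k(1-\tau_k)}=4\sin^2\phi\,\big(\cos\phi-\sin\phi\cot(k\pi/T)\big)^2.
$$

Use $\Delta_T=\sin^2\phi$ and the identities

$$
\sum_{k=1}^{T-1}\cot\frac{k\pi}T=0,\qquad\sum_{k=1}^{T-1}\cot^2\frac{k\pi}T=\frac{(T-1)(T-2)}3 .
$$

They give

$$
S=4\sin^2\phi\,\Big[(T-1)\cos^2\phi+\Big(\frac{(T-1)(T-2)}3+\frac14\Big)\sin^2\phi\Big].
$$

The second term in the brackets is at most $T^2\phi^2/3=\pi^2/12<1$. Hence $S\le4\phi^2T=\pi^2/T$. ∎

### C. Proof of Corollary 1

Since $t\ge2M$, the step $2/(\alpha t)$ is at most one, and (12) gives $\mathbb E\,h(x^0)\le\pi^2M^2\bar K_f^B/t$. Summing (4a) over the $t$ iterations yields

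$$
2\,\mathbb E\,g(\hat x)\le\mathbb E\,h(x^0)+\frac{2\bar K_f^B}{\alpha^2t}.
$$

The claim follows from $1/\alpha\le M$ and $\pi^2/2+1<6$. ∎

### D. Proof of Lemma 4

The function $\Phi$ is a maximum of affine functions with nonnegative slopes, so it is convex and nondecreasing, and $\mu$ is a subgradient at $\ell$. The objective in (19) is a concave quadratic maximized at $\mu$. At any other probability vector $\mu'$, its value is therefore at most $\Phi(\ell)-\sum_j\beta_j(\mu_j'-\mu_j)^2/2$. Adding $e^\top\mu'$ and maximizing over $\mu'$ gives (20). Together with the subgradient inequality, (20) implies differentiability. The same argument applies to $\Phi_j$.

The lower bound in (ii) follows by putting all weight on level $J$. The upper bound follows by dropping the quadratic terms.

If $\mu_i>0$, optimality gives $\ell_i-\beta_i\mu_i\ge\ell_j-\beta_j\mu_j$ for every $j$. Hence $\ell_i>\ell_j-\beta_j$. If $\mu$ is supported on $[j]$, it is also the maximizer that defines $\Phi_j(\ell)$. This proves (iii). ∎

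### E. Proof of Lemma 5

Replace each $\mathcal V_n$ by a subset containing $0$, keeping $f$ and the ordering. Neither $\bar K_f^B$ nor $h(0)$ increases, so the new instance lies in $\mathcal F(C,H)$. There are finitely many such instances. For almost every seed, the solver therefore respects its constraints on all of them at once.

Fix such a seed and a moment of the run, and consider the instance defined by the current sets $\mathcal S_n$. A first minimizer in $\mathcal V_n$ that belongs to $\mathcal S_n$ is also the first minimizer in $\mathcal S_n$. The two runs thus agree up to this moment. The next query or the output is the same in both, and so it obeys the constraints of the smaller instance. ∎

### F. Proof of Corollary 2

Here $\tilde H=C/\alpha^2$. For (i), substitute $\epsilon=C/\alpha\le H/3$ in (14) and (22). The solver of Theorem 2 uses one block query per linear oracle call, so (14) also bounds block queries. Theorem 4 supplies the matching lower bound, which is needed only when $\kappa<\infty$ and $\log(1/\alpha)>10$.

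For (ii), the upper bound is (12) with $T=N$. If a feasible solver attained $\epsilon=e^{-12}N^2C$ on all instances, then (22) would give $Q/N>2$. ∎
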